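# The Optimal Convergence Rate of Time-triggered Federated Learning over Unreliable Wireless Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-triggered federated learning (TT-Fed), a user in tier $m$ uploads once every $m$ rounds, and each upload may be lost. For strongly convex losses, the convergence theorem of Zhou et al. relies on assumptions about the trajectory and leaves an error floor. We remove both and determine the optimal rate of the protocol. For arbitrary tiers, smoothness constants and success probabilities of independent links, we give an explicit exponent $\Gamma$. With convex local losses, a new update rule reduces the mean squared error as $e^{-\Gamma K/6}$ in $K$ rounds, and no randomized algorithm has a better exponent than $6\Gamma$. Delays enter $\Gamma$ through a weighted root mean square, whereas outages enter only through a maximum over users. Unless one user dominates its tier, extra local computation improves the exponent by at most a constant factor. We also obtain accelerated convergence without a floor when only the global loss is convex.

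**Index Terms.** Federated learning, unreliable links, acceleration, lower bounds.

## I. Introduction

Federated learning (FL) over a wireless network must cope with slow devices and lost packets. Synchronous FL [2] moves at the pace of the slowest user. Asynchronous FL [3] does not wait, but it works with stale updates. Zhou, Deng, Xia, Wu and Bennis [1] proposed TT-Fed as a compromise: the server aggregates on a fixed clock, and users form tiers according to their speed. Their Theorem 1 bounds the loss gap by a geometric term plus a floor, which grows with heterogeneity, staleness and failed uploads. A later analysis with pruning [4] has similar trajectory assumptions and also has a floor. The analysis of fixed-interval aggregation in [5] gives sublinear rates, with a step size limited by the largest delay.

Delays have been studied on their own. Incremental aggregated gradients converge linearly, in a time proportional to the condition number $\kappa$ times the largest delay [6]. For one function with a common delay, $\kappa$ can be replaced by $\sqrt\kappa$ [8]. Gradient sliding evaluates two terms at different frequencies [9], [10]. Zhang and Jaillet [11] allow many update periods in a deterministic primal-dual method and obtain sublinear rates governed by averages of the periods.

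Random participation has also been studied on its own. Exact linear convergence is possible [7], [12], and so is acceleration when the algorithm chooses the sampling law [13]–[16]. The closest result is L-Katyusha with arbitrary sampling [17]. For one tier with equal success probabilities it gives the order found below, apart from the cost of collecting its full gradients. It does not treat delays.

We treat tiers and outages together. Let user $u$ have tier $m_u$, success probability $q_u$ and data-weighted smoothness $\ell_u$, and let $\mu$ be the strong convexity constant. The governing quantity is

$$
T_*=\max\Bigg\{\sqrt{\sum_u \frac{\ell_u m_u^2}{\mu}},\ \ \max_u\frac{m_u}{q_u}\max\Big\{1,\sqrt{\frac{\ell_u}{\mu}}\Big\}\Bigg\}.\tag{1}
$$

Our contributions are as follows.

- We give an update rule that converges to the exact minimizer and needs $O(T_*)$ rounds per constant-factor reduction of the error. It keeps the clock of TT-Fed, its single broadcast and its one gradient per upload. It needs no bound on heterogeneity or on the trajectory.
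- We prove a lower bound for all randomized algorithms. The two exponents differ by a factor of 36 for all parameter values, with no logarithmic gap. Under a balance condition, the lower bound extends to any amount of local computation.
- We remove the floor for non-convex local losses as well. When the $q_u$ are bounded below, this costs only logarithms and an arbitrarily small power of the number of tiers.
- We derive the reliability that each link needs for a target rate.

Section II describes the model and the algorithm. Section III states the convergence results. Section IV treats resource allocation, Section V gives an example, and Section VI concludes. The theorems are proved in the appendices.

## II. System Model

### A. Learning Task

There are $U$ users. User $u$ holds a fraction $p_u$ of the data and has local loss $F_u:\mathbb R^d\to\mathbb R$. The global loss $F=\sum_up_uF_u$ has minimizer $w^*$. We fix numbers $\mu_u$ with $\mu=\sum_up_u\mu_u>0$ and write

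$$
F(w)=\frac\mu2\|w\|^2+\sum_uf_u(w),\qquad f_u(w)=p_u\Big(F_u(w)-\frac{\mu_u}2\|w\|^2\Big).\tag{2}
$$

Let $\ell_u>0$ be a Lipschitz constant of $\nabla f_u$, and put $L=\mu+\sum_u\ell_u$ and $\kappa=L/\mu$.

### B. Time-triggered Transmissions

User $u$ belongs to tier $m_u$, and $M=\max_um_u$. At the end of each round $k\ge0$ divisible by $m_u$, the user receives the downlink message without error. Its upload is due at the end of round $k+m_u$. The upload is decoded with successful transmission probability (STP) $q_u\in(0,1]$. As in Theorem 1 of [1], the radio resources are fixed, so $q_u$ is a known constant. For Rayleigh fading it is computed in [1, Sec. II-D].

### C. Problem Formulation

**Definition 1 (one-gradient algorithm).** At the start of each period of user $u$, the server chooses a query point for that user. A successful upload returns the value and gradient of $F_u$ there. The queries and the output $w^K$ are arbitrary measurable functions of a random seed and of the server's observations so far.

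**Definition 2 (local-computation algorithm).** In each period, a user receives an arbitrary message, makes $H$ adaptive value and gradient queries to its own loss, and uploads an arbitrary message. All parties may use memory and randomness. The number $H$ is finite and otherwise unrestricted.

Let $K_\epsilon$ be the least $K$ for which, in every dimension, some one-gradient algorithm guarantees $\mathbb E\|w^K-w^*\|^2\le\epsilon\|w^0-w^*\|^2$ under the assumptions of Section III. Our aim is to determine $K_\epsilon$.

### D. Accelerated TT-Fed

The algorithm has one tuning parameter $\gamma>0$. Put $\rho=e^{-\gamma}$ and $c_0=\mu\rho/(2(1-\rho))$. For each user, with the index $u$ suppressed, put

$$
r=\rho^m,\quad h=1-(1-q)^{1/m},\quad s=r\Big(1-\frac q2\Big),\quad b=\frac{r+q-1}2,\quad a=\frac{(1-r)(3-q)}2,\quad c=\frac{18a\ell}r .
$$

The user's $j$-th *window* is $I_j=\{(j-1)m+1,\dots,jm\}$, and $j(k)=\lceil k/m\rceil$. The server maintains an auxiliary sequence $z^k$. Initially $z^k=w^k=w^0$ for $k\le0$, and $y^j=\phi^j=w^0$ for $j\le1$.

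(a) **Global Model Transmission.** At the end of round $k$, the server acknowledges the decoded uploads and broadcasts $w^k=\rho w^{k-1}+(1-\rho)z^k$. From the broadcasts it receives, a user forms

$$
v^j=\frac{w^{jm}-rw^{(j-1)m}}{1-r}=\frac{1-\rho}{1-r}\sum_{k\in I_j}\rho^{jm-k}z^k.\tag{3}
$$

(b) **Local Computation.** For $j\ge2$, after round $(j-2)m$ the user sets

$$
\tilde z^j=v^{j-2}+r(1+r)(v^{j-2}-v^{j-3}),\qquad y^j=sy^{j-1}+b\phi^{j-1}+a\tilde z^j.\tag{4}
$$

It uploads $g^j=\nabla f(y^j)$ at round $(j-1)m$. It sets $\phi^j=y^j$ if this upload succeeds, and $\phi^j=\phi^{j-1}$ otherwise.

(c) **Random Release.** The server holds a decoded $g^j$ and releases it in the $i$-th round of $I_j$ with probability $h(1-h)^{i-1}/q$, independently of everything else. Let $t^k$ be the user's latest released gradient at round $k$. Define

$$
\hat g^k=t^{k-1}+(t^k-t^{k-1})/h.\tag{5}
$$

(d) **Global Aggregation.** Let $T_0$ be the first round by which every user has had a release. For $k\le T_0$, set $z^k=w^0$. For $k>T_0$, obtain $z^k$ from the linear equation

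$$
\mu z^k+c_0(z^k-z^{k-1})+\sum_u\Big[\hat g_u^k+c_u\big(z^k-v_u^{j_u(k)-1}\big)\Big]=0.\tag{6}
$$

If users upload differences from their last decoded gradient, the server stores only $O(M)$ vectors.

Several ingredients have precedents. Equation (5) is the SAGA estimator [12]. Recursion (4) combines the averaging of Lan and Zhou [13] with the anchor point of [14], [15]. Extrapolation over windows and mixtures of proximal centers appear in [11]. Step (c) is what allows us to combine them. It makes a slow, lossy user behave as if it were sampled afresh in every round, so the outage noise becomes a martingale difference on the clock shared by all tiers.

## III. Convergence Analysis

We use the following assumptions.

- **(A1)** Each $\nabla f_u$ is $\ell_u$-Lipschitz.
- **(A2)** Each $f_u$ is convex.
- **(A3)** Decoding events are independent across users and uploads, and independent of the algorithm's seed.

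If $F_u$ is $\mu_u$-strongly convex and $L_u$-smooth with $L_u>\mu_u$, then (A1) and (A2) hold with $\ell_u=p_u(L_u-\mu_u)$. These conditions on the local losses replace the five inequalities (19)–(23) of [1]. Since [1] imposes convexity only on $F$, we drop (A2) in Theorem 3.

Let $\Gamma$ be the largest number such that

$$
\sum_u\ell_u\big(e^{\Gamma m_u}-1\big)^2\le\mu,\tag{7}
$$

$$
\big(e^{\Gamma m_u}-1\big)\max\Big\{1-q_u,\sqrt{\ell_u/\mu}\Big\}\le q_u\quad\text{for all }u.\tag{8}
$$

**Theorem 1.** *Under (A1)–(A3), accelerated TT-Fed with $\gamma=\Gamma/6$ satisfies, for all $K\ge0$,*

$$
\mathbb E\|w^K-w^*\|^2\le4U\kappa\,e^{-\Gamma(K-2M)/6}\,\|w^0-w^*\|^2 .
$$

*Consequently, $\mathbb E[F(w^K)-F(w^*)]\le4U\kappa^2e^{-\Gamma(K-2M)/6}\,[F(w^0)-F(w^*)]$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Fix $\mu$, the parameters $(\ell_u,m_u,q_u)$ and $K$, and assume (A3).*

*(a) In every sufficiently large dimension, each one-gradient algorithm has an instance satisfying (A1) and (A2) on which*

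$$
\mathbb E\|w^K-w^*\|^2\ge\tfrac12e^{-6\Gamma K}\|w^0-w^*\|^2>0 .
$$

*If $K<M$, the factor $e^{-6\Gamma K}$ can be omitted.*

*(b) Suppose that no user holds more than two thirds of the sum of the $\ell_u$ in its tier. Then, for each $H$, the same statement holds for local-computation algorithms with $12\Gamma$ in place of $6\Gamma$.*

*Proof.* See Appendix B. ∎

The two theorems determine the round complexity.

**Proposition 1.** *For $\epsilon\le1/(4U\kappa)$, with absolute constants,*

$$
K_\epsilon=\Theta\big(M+\Gamma^{-1}\ln(1/\epsilon)\big).
$$

*Moreover, $T_*-M\le1/\Gamma\le2T_*$. In particular, $K_\epsilon=\Theta(T_*\ln(1/\epsilon))$ whenever $T_*\ge2M$.*

*Proof.* Theorem 1 gives $K_\epsilon\le2M+1+12\Gamma^{-1}\ln(1/\epsilon)$. Theorem 2 gives $K_\epsilon\ge\max\{M,(12\Gamma)^{-1}\ln(1/\epsilon)\}$, since $\epsilon\le1/4$.

Using $e^x-1\ge x$ in (7) and (8), we see that $1/\Gamma$ is at least each of $\sqrt{\sum_u\ell_um_u^2/\mu}$, $(m_u/q_u)\sqrt{\ell_u/\mu}$ and $m_u/q_u-m_u$. Conversely, $T_*\ge m_u$ gives $e^{m_u/(2T_*)}-1\le m_u/T_*$, so $1/(2T_*)$ satisfies (7) and (8). ∎

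We next allow non-convex local losses.

**Theorem 3.** *Assume (A1) and (A3), and let $F$ be $\mu$-strongly convex. Put $\tau_u=2m_u/q_u$, $\tau=\max_u\tau_u$ and $\Lambda=\sum_u\ell_u\tau_u^2$. For every $\nu>0$ and $0<\epsilon\le1/2$, some one-gradient algorithm returns a point with $\|w-w^*\|^2\le\epsilon\|w^0-w^*\|^2$ after an expected number of rounds at most*

$$
C_\nu\,\tau^{\nu}\big(\tau+\sqrt{\Lambda/\mu}\big)\ln(2U)\ln(\kappa/\epsilon),
$$

*where $C_\nu$ depends only on $\nu$.*

*Proof.* See Appendix C. ∎

If the $q_u$ are bounded below, this matches the expression in Proposition 1 up to $M^\nu$ and logarithms. We do not claim that it is optimal for small $q_u$.

**Remark 1 (the earlier floor).** In the notation of [1], the floor is $2\Delta_1L/(\mu\Delta_2)$, where $\Delta_1\ge3\chi/(4L)$ and $\Delta_2\le1-3\nu$. Contraction requires $\Delta_2>0$. Then $\nu<1/3$ and the floor is at least $3\chi/(2\mu)$. Averaging assumption (19) of [1] over the samples gives $\|\nabla F(w^0)\|^2\le3\chi/2$, so $F(w^0)-F(w^*)\le3\chi/(4\mu)$. That floor is therefore at least twice the initial gap.

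Removing the floor requires a change of algorithm. Take one tier and two users with losses $\frac12(w\mp1)^2$ and STP $q<1$. When exactly one upload succeeds, the original rule with step size $\lambda$ gives $w^k=(1-\lambda)w^{k-1}\pm\lambda$. Hence $\mathbb E|w^k-w^*|^2\ge2q(1-q)\lambda^2$ for every $k\ge1$.

**Remark 2 (independence matters).** Take one tier with $\ell_u=(L-\mu)/U$, $q_u=q$ and $\kappa\ge2$. By (1), the order $\sqrt\kappa$ of a perfect network is retained as long as $q\ge\max\{U^{-1/2},\kappa^{-1/2}\}$. If instead all links fail together, no exponent exceeds $6q/\sqrt{\kappa-1}$, as shown at the end of Appendix B.

## IV. Resource Allocation for Accelerated TT-Fed

The allocation in [1] maximizes a weighted sum of STPs. The optimal rate instead calls for a threshold on each link.

**Proposition 2.** *For $x>0$, we have $\Gamma\ge x$ if and only if $\sum_u\ell_u(e^{xm_u}-1)^2\le\mu$ and, for every $u$,*

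$$
q_u\ge q_u^{\min}(x):=\max\Big\{1-e^{-xm_u},\ (e^{xm_u}-1)\sqrt{\ell_u/\mu}\Big\}.
$$

*Proof.* The left sides of (7) and (8) increase with $\Gamma$. Solving (8) for $q_u$ gives the threshold. ∎

Fix the tiers, and let $R_u(q)$ be the least amount of a shared resource that gives user $u$ an STP of at least $q$. Bisection finds the largest $x$ that satisfies (7) and keeps $\sum_uR_u(q_u^{\min}(x))$ within budget. By Theorems 1 and 2, the resulting exponent is within a factor of 36 of the best one over all fixed allocations and all one-gradient algorithms.

## V. An Example

Let $U$ be a perfect square and $\ell_u=\mu$, so that $\kappa=U+1$. One user is in tier $M=\sqrt U$ and has a perfect link. All others are in tier 1 with $q_u=1/\sqrt U$. Then $T_*=\sqrt{2U-1}$. The table lists the order of the number of rounds per constant-factor reduction of the error.

| Bound | Rounds |
|---|---|
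| Aggregated gradients, $M\kappa$ [6], even with perfect links | $U^{3/2}$ |
| Acceleration tuned to the largest delay, $M\sqrt\kappa$ [8], even with perfect links | $U$ |
| Theorem 1, with outages | $\sqrt U$ |
| Lower bound of Theorem 2 | $\sqrt U$ |

## VI. Conclusion

For convex local losses and independent outages, conditions (7) and (8) determine the optimal linear rate of time-triggered FL up to an absolute constant. An algorithm that knows the curvature constants and the STPs attains this rate with no error floor. The exact constant remains open, as does the optimal dependence on small STPs for non-convex local losses.

## Appendix A: Proof of Theorem 1

**Constants.** Let $\beta_u=1/r_u-1$. Convexity of the exponential gives $\beta_u\le(e^{\Gamma m_u}-1)/6$. Thus

$$
\sum_u\ell_u\beta_u^2\le\frac\mu{36},\qquad\ell_u\beta_u^2\le\frac{\mu q_u^2}{36},\qquad(1-q_u)\beta_u\le\frac{q_u}6.\tag{9}
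$$

For each user, it follows that

$$
a+b+s=1,\qquad s\ge\frac r2,\qquad0<a\le\frac32r\beta,\qquad b=\frac r2\big[q-(1-q)\beta\big]\ge\frac5{12}rq.\tag{10}
$$

**Randomness.** Let $X_u^k$, for $k>m_u$, be independent Bernoulli variables with mean $h_u$. Declare upload $j\ge2$ successful if $X_u^k=1$ for some $k\in I_j$, and release it at the first such $k$. This reproduces the joint law of the channel and step (c). Let $\mathcal F_k$ be generated by these variables up to round $k$.

By induction, $z^k$ is $\mathcal F_k$-measurable, while $y^j$ and $\phi^{j-1}$ are $\mathcal F_{(j-1)m}$-measurable. The event $\{k\le T_0\}$ belongs to $\mathcal F_{k-1}$.

For the analysis, put $g^j=\nabla f(w^0)$ for $j\le1$, and put $t^k=\nabla f(w^0)$ before the first release. Then (3) and (4) hold for all integers $j$, and so does

$$
\mathbb Ef(\phi^j)=q\,\mathbb Ef(y^j)+(1-q)\,\mathbb Ef(\phi^{j-1}).\tag{11}
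$$

For $k\le T_0$, every point entering (6) equals $w^0$, so the left side of (6) equals $\nabla F(w^0)$.

**Centering.** Move the origin to $w^*$ and subtract from each $f_u$ its tangent plane there. Since $\mu w^*+\sum_u\nabla f_u(w^*)=0$, all recursions keep their form. We may therefore assume $w^*=0$, $f_u(0)=0$ and $\nabla f_u(0)=0$.

A convex function with $\ell$-Lipschitz gradient satisfies [18, Thm. 2.1.5]

$$
\langle\nabla f(y),y-x\rangle\ge f(y)-f(x)+\frac1{2\ell}\|\nabla f(y)-\nabla f(x)\|^2.\tag{12}
$$

In particular, $f(x)\ge\|\nabla f(x)\|^2/(2\ell)$.

**Weights.** Fix a positive common multiple $N\ge K$ of the $m_u$. Define

$$
\omega_k=(1-\rho)\rho^{-k},\qquad Z=\sum_{k\le N}\omega_k\|z^k\|^2 .
$$

Sums start at $-\infty$. They converge because the sequences are constant in the distant past. Note that $\sum_{k\le n}\omega_k=\rho^{-n}$.

**Lemma 1.** *For each user, with $\Delta^j=g^j-\nabla f(\phi^{j-1})$,*

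$$
\mathbb E\sum_{k\le N}\omega_k\big\langle g^{j(k)}+c(z^k-v^{j(k)-1}),z^k\big\rangle\ge\frac b{2a\ell}\,\mathbb E\sum_{k\le N}\omega_k\|\Delta^{j(k)}\|^2-\frac{27}2\ell\beta^2\,\mathbb EZ .
$$

*Proof.* Put $J=N/m$ and $\Omega_j=\sum_{k\in I_j}\omega_k=(1-r)r^{-j}$. Then $r\Omega_j=\Omega_{j-1}$. By (3) and Jensen's inequality,

$$
\sum_{k\in I_j}\omega_kz^k=\Omega_jv^j,\qquad\sum_{k\in I_j}\omega_k\|z^k\|^2\ge\Omega_j\|v^j\|^2.\tag{13}
$$

Recursion (4) gives $a\tilde z^j=s(y^j-y^{j-1})+b(y^j-\phi^{j-1})+ay^j$. Apply (12) to each of the three terms:

$$
a\langle g^j,\tilde z^j\rangle\ge f(y^j)-sf(y^{j-1})-bf(\phi^{j-1})+\frac{s\|g^j-g^{j-1}\|^2+b\|\Delta^j\|^2}{2\ell}.
$$

Let $V_j=(1-q/2)\mathbb Ef(y^j)+\frac12\mathbb Ef(\phi^j)$. By (11), the function-value terms above have expectation $V_j-rV_{j-1}$. Their weighted sum telescopes to $\Omega_JV_J\ge\Omega_J\mathbb E\|g^J\|^2/(4\ell)$. Since $s\Omega_{j+1}\ge\Omega_j/2$, we obtain

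$$
\mathbb E\sum_{j\le J}\Omega_j\langle g^j,\tilde z^j\rangle\ge\mathbb E\Bigg[\frac{\Omega_J\|g^J\|^2+\sum_{j<J}\Omega_j\|g^{j+1}-g^j\|^2}{4a\ell}+\frac b{2a\ell}\sum_{j\le J}\Omega_j\|\Delta^j\|^2\Bigg].\tag{14}
$$

Put $\delta^j=v^j-v^{j-1}$ and $x^j=\delta^j+(1+r)\delta^{j-1}$. Then

$$
v^j-\tilde z^j=\delta^j+\delta^{j-1}-r(1+r)\delta^{j-2}=x^j-rx^{j-1}.
$$

Summation by parts yields

$$
\sum_{j\le J}\Omega_j\langle g^j,v^j-\tilde z^j\rangle=\Omega_J\langle g^J,x^J\rangle-\sum_{j<J}\Omega_j\langle g^{j+1}-g^j,x^j\rangle.\tag{15}
$$

Because $\|x^j\|^2\le3\|\delta^j\|^2+6\|\delta^{j-1}\|^2$, we have $\sum_{j\le J}\Omega_j\|x^j\|^2\le(9/r)\sum_{j\le J}\Omega_j\|\delta^j\|^2$. Add (14) and (15), and use $|\langle g,x\rangle|\le\|g\|^2/(4a\ell)+a\ell\|x\|^2$. Since $9a\ell/r=c/2$,

$$
\mathbb E\sum_{j\le J}\Omega_j\langle g^j,v^j\rangle\ge\mathbb E\sum_{j\le J}\Omega_j\Big[\frac b{2a\ell}\|\Delta^j\|^2-\frac c2\|\delta^j\|^2\Big].\tag{16}
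$$

For the proximal term, (13) and the identity $2\langle\delta^j,v^j\rangle=\|\delta^j\|^2+\|v^j\|^2-\|v^{j-1}\|^2$ give

$$
\sum_{k\le N}\omega_k\langle z^k-v^{j(k)-1},z^k\rangle\ge\sum_{j\le J}\Omega_j\langle\delta^j,v^j\rangle\ge\frac12\sum_{j\le J}\Omega_j\|\delta^j\|^2-\frac\beta2Z.\tag{17}
$$

Add $c$ times (17) to (16). The terms in $\delta^j$ cancel, and $c\beta/2\le\frac{27}2\ell\beta^2$ by (10). ∎

**Lemma 2.** *Let $\xi_u^k=\hat g_u^k-g_u^{j_u(k)}$. For every $k$,*

$$
\mathbb E\Big\langle\sum_u\xi_u^k,z^k\Big\rangle\ge-\sum_u\frac{b_u}{2a_u\ell_u}\,\mathbb E\|\Delta_u^{j_u(k)}\|^2 .
$$

*Proof.* On $\{k\le T_0\}$, all the $\xi_u^k$ vanish. Otherwise,

$$
\xi_u^k=(X_u^k/h_u-1)\big(g_u^{j_u(k)}-t_u^{k-1}\big).
$$

The second factor is $\mathcal F_{k-1}$-measurable and equals either $0$ or $\Delta_u^{j_u(k)}$. Given $\mathcal F_{k-1}$, the $\xi_u^k$ are therefore independent and centered, with second moments at most $\|\Delta_u^{j_u(k)}\|^2/h_u$.

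Put $C=\mu+c_0+\sum_uc_u$. By (6), the vector $z^k+C^{-1}\sum_u\xi_u^k$ is $\mathcal F_{k-1}$-measurable. Hence the left side of the lemma equals $-C^{-1}\sum_u\mathbb E\|\xi_u^k\|^2$.

Finally, $C\ge\mu+c_0\ge\mu/(2\gamma)$, $h\ge q/m$ and $\gamma m\le\beta$. By (9) and (10),

$$
\frac1{hC}\le\frac{2\beta}{\mu q}\le\frac{2q}{36\ell\beta}\le\frac{5q}{36\ell\beta}\le\frac b{2a\ell}.
$$

This proves the lemma. ∎

Now take the inner product of the left side of (6) with $\omega_kz^k$, sum over $k\le N$, and take expectations. Only the rounds $k\le T_0$ contribute, so the result is at most $L\|w^0\|^2\,\mathbb Ee^{\gamma T_0}$.

To bound the same quantity from below, use Lemmas 1 and 2 for the user terms. For the $c_0$ term, use (17) with $m=1$. The lower bound is

$$
\Big(\mu-\frac\mu4-\frac{27}2\sum_u\ell_u\beta_u^2\Big)\mathbb EZ\ge\frac{3\mu}8\,\mathbb EZ .
$$

A user's first release occurs by round $m(1+G)$, where $G$ is geometric on $\{1,2,\dots\}$ with parameter $q$. By (10), $\mathbb Er^{-(1+G)}=q/(2br)\le6/(5r^2)$. Summing over users gives $\mathbb Ee^{\gamma T_0}\le\frac65Ue^{2\gamma M}$. Therefore

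$$
\mathbb EZ\le\tfrac{16}5U\kappa e^{2\gamma M}\|w^0\|^2 .
$$

The model $w^K=\rho^K\sum_{k\le K}\omega_kz^k$ is a convex combination of the $z^k$, so $\|w^K\|^2\le\rho^KZ$. This proves the first bound. The second follows from $L$-smoothness and $\mu$-strong convexity of $F$. ∎

## Appendix B: Proof of Theorem 2

We adapt Nesterov's quadratic chain [18] by giving the users links of different lengths. Splitting links between users follows Arjevani and Shamir [19]. Flattening the links and hiding coordinates at random follows Woodworth and Srebro [20]. We take $w^0=0$ and specify the $f_u$, which determine the $F_u$ through (2).

**Chains.** Let $\sigma=e^{-\eta}$ with $\eta>0$. For a square-summable sequence $(x_i)_{i\ge1}$, fix the boundary values $x_i=\sigma^i$ for $i\le0$. A *chain* is a family

$$
f_u(x)=\sum_{i\ge1}c_{u,i}(x_i-x_{i-J_u})^2,\qquad c_{u,i}\ge0,
$$

in which $f_u$ has Hessian norm at most $\ell_u$. When $c_{u,i}>0$, we call $\{i-J_u,i\}$ a *link* of user $u$, of length $J_u$ and weight $c_{u,i}$. If all weights of a user are at most $c$, its Hessian norm is at most $8c$. If its links are also disjoint, the norm is at most $4c$.

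We require that the total weight $c_J$ on $\{i-J,i\}$, summed over users, does not depend on $i$. We choose $\eta$ so that

$$
8\sum_Jc_J\sinh^2(\eta J/2)=\mu.\tag{18}
$$

Then $x_i^*=\sigma^i$ minimizes $F$, because the $i$-th partial derivative there is $\sigma^i[\mu+2\sum_Jc_J(2-\sigma^J-\sigma^{-J})]=0$.

For a set $S$ of positive indices, let $N_u(S)$ consist of $S$ and the positive endpoints of all links of $u$ that meet $S\cup\mathbb Z_{\le0}$. To each query or output $y$, assign recursively the set

$$
S(y)=\bigcup_{y'}N_{u(y')}\big(S(y')\big).
$$

Here $y'$ ranges over the earlier queries whose answers can have reached the party forming $y$, and $u(y')$ is the user queried. These finite sets depend only on the channel outcomes. Let $P=\max S(w^K)$, with $\max\emptyset=0$.

**Lemma 3.** *Fix a chain and any channel law independent of the seed. In every sufficiently large dimension, each algorithm has an instance satisfying (A1) and (A2), with $w^*\ne0$, on which*

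$$
\mathbb E\|w^K-w^*\|^2\ge\tfrac12\,\mathbb E[\sigma^{2P}]\,\|w^*\|^2 .
$$

*Proof.* For small $\delta>0$, choose a smooth even function $\psi$ that vanishes on $[-\delta,\delta]$, has bounded derivative, and satisfies $0\le\psi''\le2$ and $|\psi'(t)-2t|\le4\delta$ for $|t|\le1/\delta$. On $\mathbb R^n$, put

$$
\hat f_u(x)=\sum_{i=1}^nc_{u,i}\,\psi(x_i-x_{i-J_u}).
$$

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $R>\|x^*\|$ and an injection $\pi:\{1,\dots,n\}\to\{1,\dots,d\}$, define

$$
f_u^\pi(w)=(1-2\delta)\,\chi(\|w\|/R)\,\hat f_u(w_{\pi(1)},\dots,w_{\pi(n)})+\frac{\delta\ell_u}2\|w\|^2 .
$$

Since $\hat f_u$ is Lipschitz, the Hessian terms containing derivatives of $\chi$ are $O(1/R)$, uniformly in $d$ and $\pi$. For large $R$ their total norm is at most $\delta\ell_u$. Then $0\preceq\nabla^2f_u^\pi\preceq\ell_uI$.

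Let $\bar w$ have entries $\bar w_{\pi(i)}=\sigma^i$ and zeros elsewhere. The gradient of the new global loss at $\bar w$ has a norm independent of $R$, $d$ and $\pi$. As $\delta\to0$, it tends to the gradient for the truncated chain. That gradient is supported on the last $\max_uJ_u$ indices and has norm $O(\sigma^n)$. By strong convexity, we can make $\|w^*-\bar w\|$ arbitrarily small by taking $n$ large and then $\delta$ small.

Draw $\pi$ uniformly. Consider a *censored run*, in which each query $y$ is answered after deleting the links that miss $S(y)\cup\mathbb Z_{\le0}$. By induction, in this run $y$ depends only on the seed, the channel and the restriction of $\pi$ to $S(y)$. Given these, each $\pi(i)$ with $i\notin S(y)$ is uniform on at least $d-n$ positions.

A vector of norm at most $2R$ has at most $16R^2/\delta^2$ entries larger than $\delta/2$ in modulus. The number of queries is bounded. So for large $d$, given any channel outcome, the following holds with probability at least $0.9$: every query or output $y$ either has $\|y\|>2R$, or has $|y_{\pi(i)}|\le\delta/2$ for all $i\le n$ outside $S(y)$.

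On this event the deleted links affect no value or gradient, so the censored and true runs agree. In both cases for the output,

$$
\|w^K-\bar w\|\ge(\sigma^P-\sigma^n)\|x^*\|-\delta\sqrt n .
$$

Since $P$ is bounded, we can choose $n$, then $\delta$, then $R$, then $d$, so that $\|w^K-w^*\|\ge0.9\,\sigma^P\|w^*\|$ on this event. The norm $\|w^*\|$ does not depend on $\pi$, and $0.9^3>1/2$. Averaging over $\pi$ shows that some $\pi$ satisfies the lemma. ∎

We will use the following inequality for $x\ge0$:

$$
\sinh(3x/2)=(e^x+1+e^{-x})\sinh(x/2)\ge2e^{x/2}\sinh(x/2)=e^x-1.\tag{19}
$$

By the definition of $\Gamma$, either (7) is tight or (8) is tight for some user.

**Part (a), when (7) is tight.** Take $J_u=m_u$ and $c_{u,i}=\ell_u/8$. A query to user $u$ raises the largest index by at most $m_u$ and takes $m_u$ rounds. Hence $P\le K$. Equation (18) reads $\sum_u\ell_u\sinh^2(\eta m_u/2)=\mu$, so (19) gives $\eta\le3\Gamma$. Thus $\sigma^{2P}\ge e^{-6\Gamma K}$.

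**Part (a), when (8) is tight for $u$.** Give user $u$ all links of length one, with weight $\ell_u/8$, and give the other users none. Then $P$ is at most the number $Q$ of successful uploads of $u$, which is binomial with parameters $\lfloor K/m_u\rfloor$ and $q_u$.

Put $\theta=\sqrt{\mu/\ell_u}$. Equation (18) reads $\sinh(\eta/2)=\theta$, so (19) gives $\sigma\ge(1+\theta)^{-3}$. By convexity of $t\mapsto(1+t)^{-6}$,

$$
\mathbb E\sigma^{2Q}\ge\big[1-q_u+q_u(1+\theta)^{-6}\big]^{K/m_u}\ge\max\big\{1-q_u,(1+q_u\theta)^{-6}\big\}^{K/m_u}.\tag{20}
$$

Tightness of (8) means that $1-q_u=e^{-\Gamma m_u}$ or $1+q_u\theta=e^{\Gamma m_u}$. In both cases, (20) is at least $e^{-6\Gamma K}$.

**Part (b), when (7) is tight.** Let $\ell_{(m)}$ be the sum of the $\ell_u$ in a nonempty tier $m$. Split the tier into two groups, each with sum at least $\ell_{(m)}/3$. To form the first group, take a single user with at least that share if there is one. Otherwise, add users until that share is reached.

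Give the link $\{i-m,i\}$ to the first or second group according to the parity of $\lceil i/m\rceil$. Divide its total weight $\ell_{(m)}/12$ within the group in proportion to $\ell_u$. Each user's links are disjoint, so its Hessian norm is at most $\ell_u$ and $N_u\circ N_u=N_u$. Any number of local queries therefore reaches at most $m$ indices beyond those received from the server, and again $P\le K$.

Equation (18) becomes $\frac23\sum_u\ell_u\sinh^2(\eta m_u/2)=\mu$. By (19) and $\sinh2x\ge2\sinh x$, we get $\eta\le6\Gamma$. Thus $\sigma^{2P}\ge e^{-12\Gamma K}$.

**Part (b), when (8) is tight for $u$.** Use the links $\{i-1,i\}$ with weight $\ell_u/8$. User $u$ receives those with odd $i$. The other users $v$ of its tier share those with even $i$, in proportion to $\ell_v$. Their $\ell_v$ sum to at least $\ell_u/2$, so the Hessian bounds hold.

By induction, after $n$ successful uploads of $u$, its own sets lie in $\{1,\dots,2n+1\}$, and those of every other party lie in $\{1,\dots,2n\}$. Hence $P\le2Q$, and (20) applies with $12$ in place of $6$.

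If $K<M$, apply the length-one construction of the relevant part to a user in tier $M$. Then $Q=P=0$. Lemma 3 now gives the theorem in every case. ∎

For Remark 2, give every user all links of length one with weight $\ell_u/8$. If the uplinks fail together, $P$ is at most the number of successful rounds. Then (20) holds with $\theta=1/\sqrt{\kappa-1}$, and it is at least $e^{-6q\theta K}$.

## Appendix C: Proof of Theorem 3

We apply the inexact proximal scheme of Monteiro and Svaiter [21] recursively over time scales. Its use for two terms, one of which may be non-convex, is due to Kovalev et al. [10]. We include a proof of the version we need.

A *$\beta$-step* for $\Psi$ at $y$ returns a point $x$ and $g=\nabla\Psi(x)$ such that $\|g+\beta(x-y)\|\le\frac\beta2\|x-y\|$. Squaring this inequality gives

$$
\langle g,x-y\rangle\le-\|g\|^2/(2\beta).\tag{21}
$$

**Lemma 4.** *Let $\Psi$ be $\alpha$-strongly convex with minimizer $x^*$. Let $\beta\ge\alpha$, $\theta=\sqrt{\alpha/\beta}$ and $0<\delta<1$. Starting from $y_0$, one obtains a point with $\|\nabla\Psi(x)\|\le\delta\alpha\|y_0-x^*\|$ using $O(\theta^{-1}\ln(2/(\theta\delta)))$ $\beta$-steps. For $\delta=1/5$, this point also satisfies $\|\nabla\Psi(x)\|\le\frac\alpha4\|x-y_0\|$.*

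*Proof.* Assume $x^*=0$ and $\Psi(0)=0$, and let $V=\Psi(x)+\frac\alpha2\|z\|^2$. Start with $z=y_0$ and with $x$ given by a step at $y_0$. By (21),

$$
\Psi(x)\le\langle g,x\rangle\le\langle g,y_0\rangle-\frac{\|g\|^2}{2\beta}\le\frac\beta2\|y_0\|^2 .
$$

So initially $V\le\beta\|y_0\|^2$.

In each iteration, take a step $(x^+,g)$ at $y=((1+\theta)x+\theta z)/(1+2\theta)$, and set $z^+=(z+\theta x^+-\theta g/\alpha)/(1+\theta)$. Strong convexity and convexity of the squared norm give

$$
(1+\theta)\Psi(x^+)\le\Psi(x)+\langle g,(1+\theta)x^+-x\rangle-\frac{\theta\alpha}2\|x^+\|^2,
$$

$$
(1+\theta)\frac\alpha2\|z^+\|^2\le\frac\alpha2\|z\|^2+\frac{\theta\alpha}2\|x^+\|^2-\frac{\theta\langle g,z+\theta x^+\rangle}{1+\theta}+\frac{\|g\|^2}{2\beta(1+\theta)} .
$$

The inner products add up to $\frac{1+2\theta}{1+\theta}\langle g,x^+-y\rangle$. By (21) and $\theta\le1$, we get $(1+\theta)V^++\theta\|g\|^2/(2\beta)\le V$. After $n$ iterations,

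$$
\|g\|^2\le2\theta^{-5}(1+\theta)^{1-n}\alpha^2\|y_0\|^2 .
$$

This proves the first claim. For the second, $\|x\|\le\|g\|/\alpha\le\|y_0\|/5$ implies $\|x-y_0\|\ge\frac45\|y_0\|$. ∎

**Cost of a gradient.** Suppose the server asks all users with $\tau_u\le T$ for their gradients at one point, and repeats until each has delivered. User $u$ needs at most $2m_u$ rounds, plus $m_u$ for each failure. The time lost to failures is stochastically dominated by an exponential variable of mean $m_u/q_u\le T/2$. The expected wait for all these users is therefore $O(T\ln(2U))$, whatever the past. We charge such a request cost $T$ and multiply the total by $O(\ln(2U))$ at the end.

**Recursion.** Put $n=\lceil2/\nu\rceil$, $B=\tau^{1/n}$ and $\lambda_i=\Lambda B^{-2i}$. Let $\mathcal C_i$ be the set of convex functions of the form $\sum_{\tau_u\le B^i}f_u$ plus a quadratic known to the server. Then $F\in\mathcal C_n$, and $\mathcal C_0$ contains only known quadratics.

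We construct a $4\lambda_i$-step for $\Psi\in\mathcal C_{i+1}$ at $y$. Let $G$ be the sum of the $f_u$ with $B^i<\tau_u\le B^{i+1}$. By the definition of $\Lambda$, its gradient is $\lambda_i$-Lipschitz. Request $\nabla G(y)$ and form

$$
\tilde\Psi(x)=\Psi(x)-G(x)+\langle\nabla G(y),x\rangle+2\lambda_i\|x-y\|^2 .
$$

This function is $3\lambda_i$-strongly convex and belongs to $\mathcal C_i$.

We find $x$ with $\|\nabla\tilde\Psi(x)\|\le\frac34\lambda_i\|x-y\|$. For $i=0$, the server minimizes $\tilde\Psi$ exactly. For $i\ge1$, Lemma 4 provides $x$ using at most $CB\ln(2B)$ steps with parameter $4\lambda_{i-1}$, where $C\ge3$ is an absolute constant. Then

$$
\|\nabla\Psi(x)+4\lambda_i(x-y)\|\le\|\nabla\tilde\Psi(x)\|+\|\nabla G(x)-\nabla G(y)\|\le2\lambda_i\|x-y\| .
$$

One more request gives $\nabla\Psi(x)$ and completes the step.

The cost $t_i$ of this step satisfies $t_0\le2B$ and $t_i\le2B^{i+1}+CB\ln(2B)\,t_{i-1}$. Hence $t_{n-1}\le4\tau(C\ln(2B))^{n-1}$.

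Finally, apply Lemma 4 to $F$ with $y_0=w^0$, $\beta=4\lambda_{n-1}=4\Lambda B^2/\tau^2$, $\alpha=\min\{\mu,\beta\}$ and $\delta=\sqrt\epsilon$. By strong convexity, the output has the required accuracy. Since $\beta\le4B^2\kappa\mu$, the number of steps is

$$
O\Big(\big(1+B\sqrt{\Lambda/\mu}\,/\tau\big)\ln(2B\kappa/\epsilon)\Big).
$$

The total cost is therefore $O\big(B(C\ln(2B))^n(\tau+\sqrt{\Lambda/\mu})\ln(\kappa/\epsilon)\big)$. Because $B\le\tau^{\nu/2}$, the factor $B(C\ln(2B))^n$ is at most $C_\nu\tau^\nu$. ∎
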